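# INVARIANT LIKELIHOOD ASYMPTOTICS FOR ARBITRARY COMPACT GROUPS IN NORMAL LOCATION MODELS

Claude

*Autonomous unpublished manuscript*

Moreira [*Ann. Statist.* **37** (2009) 3660–3696] removed incidental parameters by maximizing the likelihood of a maximal invariant, and left open how the resulting estimator (MILE) behaves when that likelihood is not a product. This paper studies the question for normal observations with known covariance, a mean that is smooth at the root-$N$ scale in a parameter of fixed dimension, and an arbitrary sequence of compact groups of orthogonal transformations. Neither the dimension of the data nor the size of the orbits is restricted. Limit statements hold outside a set of parameter values and noise variances of vanishing Lebesgue measure.

The invariant log-likelihood is locally asymptotically normal if and only if its expectation has the usual local quadratic expansion. If the limiting objective function identifies the parameter and has nonsingular curvature $J$, then MILE is root-$N$ consistent, and a one-step correction of it is asymptotically normal with variance $J^{-1}$. If the Fisher information also converges to $J$, then MILE itself is asymptotically normal and efficient among all estimators. An example shows that this last condition cannot be omitted.

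**1. Introduction.** Neyman and Scott [16] showed that maximum likelihood can be inconsistent when the number of nuisance parameters grows with the sample. Moreira [15] proposed a general remedy: find a group that absorbs all but finitely many parameters, and maximize the likelihood of its maximal invariant. The result is the maximum invariant likelihood estimator (MILE).

When the group acts separately on each individual, the invariant log-likelihood is a sum and classical theory applies. When it mixes individuals, the likelihood is an integral over a group of growing size, and its score is not a sum of independent terms. Moreira states this case as an open question. He settles two examples in which the integral is a Bessel function.

Related results also rely on special structure. The orthogonal group is used in [5] and [7], and [9] treats eigenvalues under a perturbation of rank one. Ranks are studied in [3, 10, 11], and [19] studies integration over orbits, mainly for translations. Le Cam and Yang [14] give general conditions under which a reduction of the data preserves local asymptotic normality (LAN). To apply such results to a maximal invariant, one has to find a well-behaved invariant statistic in the model at hand.

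This paper shows that, in normal location models, the group supplies these statistics. The curvature of the expected invariant log-likelihood, measured over distances larger than $N^{-1/2}$, is the information carried by invariant statistics with small second derivatives. Such statistics are approximately normal in any dimension. The identity holds for most parameter values, noise variances and distances, with error bounds that do not depend on the group. In particular, orbits may contain exponentially many separated points, so that the incidental parameter cannot be estimated consistently.

Section 2 describes the model, and Section 3 states the identity. Section 4 deduces that LAN is equivalent to a property of the expected log-likelihood, so that no central limit theorem has to be verified.

Section 5 considers estimation. Identification and nonsingular curvature of the limiting objective function give root-$N$ consistency of MILE. They also give an asymptotically normal estimator whose variance is the inverse curvature. The information equality then gives normality and efficiency of MILE itself.

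Section 6 presents two examples, and Section 7 concludes. Proofs are collected in the Appendix.

**2. The model and the invariant likelihood.** For each $N$, let $\mathbf G_N$ be a closed subgroup of the orthogonal group $O(n)$, where $n=n_N$ is arbitrary. We observe

$$
X\sim N\big(g\mu_N(\theta),\,(t/N)I_n\big),\qquad \theta\in\Theta,\quad g\in\mathbf G_N. \tag{2.1}
$$

The element $g$ is the incidental parameter. The vector $\theta$ contains the structural parameter and the nuisance parameters that the group does not absorb. The set $\Theta\subset\mathbb R^k$ is a compact cube. The noise variance $t$ is known and lies in $[t_-,t_+]$, where $0<t_-<t_+$.

ASSUMPTION 2.1. The maps $\mu_N:\mathbb R^k\to\mathbb R^n$ have derivatives that are bounded by $B$ and $B$-Lipschitz in operator norm, with $B$ independent of $N$.

This assumption is maintained throughout. The invariant likelihood is

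$$
p_N(X;\theta)=\int_{\mathbf G_N}(2\pi t/N)^{-n/2}\exp\{-N|X-g\mu_N(\theta)|^2/(2t)\}\,dg,
$$

where $dg$ is Haar probability measure. MILE is a maximizer $\widehat\theta_N$ over $\Theta$ of $Q_N(\theta)=N^{-1}\ln p_N(X;\theta)$. The law of an invariant statistic does not depend on $g$, so we take $g=I_n$ when computing it. Define the score, the Fisher information, the local log-likelihood ratio and the normalized Kullback–Leibler divergence by

$$
S_N(\theta)=\sqrt N\,\nabla Q_N(\theta),\qquad \mathcal I_N=\operatorname{Var}_\theta S_N(\theta),
$$

$$
\Lambda_N(u)=N\{Q_N(\theta+u/\sqrt N)-Q_N(\theta)\},\qquad D_N(\theta,\theta')=E_\theta\{Q_N(\theta)-Q_N(\theta')\}.
$$

The score is the conditional expectation of the normal full-data score given the orbit of $X$. Each of its moments is therefore bounded uniformly. Likewise, $D_N(\theta,\theta')\le B^2|\theta-\theta'|^2/(2t)$.

We often suppress the arguments $(\theta,t)$. An integral without a stated domain is a Lebesgue integral over $\Omega=\Theta\times[t_-,t_+]$.

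DEFINITION 2.1. A limit statement holds *for most parameter values* if there are sets $\Omega_N\subset\Omega$, with the measure of $\Omega\setminus\Omega_N$ tending to zero, such that it holds along every sequence $(\theta_N,t_N)\in\Omega_N$.

*Comments.* 1. This is convergence in Lebesgue measure. Countably many such statements hold with a common choice of $\Omega_N$.

2. The instrumental variables model of [15], Section 4, has the form (2.1) after standardization by the known error covariance, if the concentration parameter is bounded away from zero.

**3. Smooth invariant statistics.** Let $\mathcal S(K,\lambda)$ be the class of invariant differentiable functions $f:\mathbb R^n\to\mathbb R$ such that $|\nabla f|\le K$ and $\nabla f$ is $\lambda$-Lipschitz. Write $m_f=E_\theta f(X)$ and $v_f=N\operatorname{Var}_\theta f(X)$. With $\partial_u$ denoting the derivative in $\theta$ in direction $u$, set

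$$
j_f(u)=2\partial_um_f-v_f,\qquad V_N(u;K,\lambda)=\max_{f\in\mathcal S(K,\lambda)}j_f(u).
$$

By the Arzelà–Ascoli theorem, the class is compact modulo constants. Hence maximizers exist and can be chosen measurably. Since $\operatorname{Cov}(u'S_N,\sqrt Nf)=\partial_um_f$,

$$
E_\theta\{u'S_N-\sqrt N(f-m_f)\}^2=u'\mathcal I_Nu-j_f(u). \tag{3.1}
$$

Thus $0\le V_N\le u'\mathcal I_Nu$, and $V_N$ is the part of the information that smooth statistics recover. We compare it with the curvature of the expected objective function at distance $b$,

$$
H_N(b,u)=2D_N(\theta,\theta+bu)/b^2 .
$$

Below, $C_0$ denotes constants that depend only on $(k,B,u,\Omega)$, and $C_K$ denotes constants that may also depend on $K$.

THEOREM 3.1. *Let $K$ be a positive integer and $1\le\lambda\le1/b$. Then:*

(a) $H_N(b,u)\ge V_N(u;K,\lambda)-C_Kb\lambda$ *on* $\Omega$, *and*

(b) *we have*

$$
\int|H_N(b,u)-V_N(u;K,\lambda)|\le \frac{C_0}{\sqrt K}+C_K\Big\{b\lambda+\frac1{Nb^2}+\Pi_N\Big\},
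$$

*where*

$$
\Pi_N=\int_{\Theta\times[t_-/2,\,t_+]}\{V_N(u;K,2K^4/b)-V_N(u;K,\lambda)\}.
$$

The term $\Pi_N$ is an increment of a bounded monotone function, so averaging over scales makes it small. Let $\langle\cdot\rangle$ denote the average over $b\in[b_-,b_+]$ with respect to $db/b$.

COROLLARY 3.1. *If $0<c\le1$ and $N^{-1/2}\le b_-<b_+\le1$, then*

$$
\int\langle H_N(b,u)\rangle\le\int V_N(u;K,c/b_-)+\frac{C_0}{\sqrt K}+C_K\Big\{c+\frac{1+\ln(1/c)}{\ln(b_+/b_-)}\Big\}.
$$

*Comments.* 1. Members of $\mathcal S(K,\lambda)$ are approximately normal when $K^2\lambda/\sqrt N$ is small. This is the principle behind the second-order Poincaré inequality of Chatterjee [6]. The new assertion is Theorem 3.1(b), that these statistics account for all of the curvature.

2. The main step of the proof is Lemma A.4. It reproduces an exponential tilt of the data by adding a little noise through an invariant randomization that does not depend on $\theta$. The construction extrapolates in the noise variance, an idea that Cook and Stefanski [8] use for measurement error.

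**4. Local asymptotic normality.** Let $e_1,\ldots,e_k$ be the coordinate vectors.

THEOREM 4.1. *The following conditions are equivalent.*

(a) *For every $u$ and most parameter values,*

$$
\Lambda_N(u)=u'S_N-\tfrac12u'\mathcal I_Nu+o_p(1)\qquad\text{and}\qquad E_\theta e^{iu'S_N}-e^{-u'\mathcal I_Nu/2}\to0 .
$$

(b) *For every $u$ and most parameter values,* $E_\theta\Lambda_N(u)+\frac12u'\mathcal I_Nu\to0$.

(c) *There are intervals $[b_-,b_+]\subset[N^{-1/2},1]$, depending on $N$, with $b_+/b_-\to\infty$ and*

$$
\liminf_N\int\Big\{\sum_{i=1}^k\langle H_N(b,e_i)\rangle-\operatorname{tr}\mathcal I_N\Big\}\ge0 .
$$

*Comments.* 1. Condition (b) concerns only the deterministic function $D_N$. For example, it holds if $\mu_N$ is smooth and the third derivatives of $D_N(\theta,\cdot)$ are uniformly $o(\sqrt N)$.

2. The theorem is false if $g$ is a chance variable with an arbitrary known law. Take $\mu_N(\theta)=(\cos\theta,\sin\theta,1)'$. With probability $1/2$, let $g$ be the identity. Otherwise, let it rotate the first two coordinates uniformly and change the sign of the third. The marginal likelihood satisfies (b), but its score converges to an equal mixture of $N(0,1/t)$ and a point mass at zero.

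**5. Estimation.** We now use the behavior of the objective function at fixed distances, as in standard M-estimation.

DEFINITION 5.1. The sequence of models has *curvature* $J=J(\theta,t)$, a positive semidefinite matrix, if for every $u$,

$$
\lim_{b\downarrow0}\limsup_N\int|H_N(b,u)-u'Ju|=0 .
$$

PROPOSITION 5.1. *Every subsequence of models has a further subsequence with a curvature. If $D_N$ converges pointwise to a function $D$, then the whole sequence has a curvature.*

If $D(\theta,\cdot)$ is twice differentiable at $\theta$, then $J$ is its Hessian almost everywhere.

THEOREM 5.1. *Suppose that* (i) *the sequence has a curvature $J$ that is positive definite almost everywhere, and* (ii) $\liminf_ND_N(\theta,\theta')>0$ *at $t=t_+$ for all distinct $\theta,\theta'\in\Theta$. Then:*

(a) *MILE is root-$N$ consistent, in the sense that*

$$
\lim_{x\to\infty}\limsup_N\int P_\theta(\sqrt N|\widehat\theta_N-\theta|>x)=0 .
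$$

(b) *There is an invariant estimator $\widetilde\theta_N$ such that, for most parameter values,*

$$
J^{1/2}\sqrt N(\widetilde\theta_N-\theta)\to_dN(0,I_k).
$$

(c) *For most parameter values, $\mathcal I_N\ge J-o(1)I_k$. If $\int\operatorname{tr}(\mathcal I_N-J)\to0$, then the conditions of Theorem 4.1 hold.*

(d) *If the conditions of Theorem 4.1 hold, then for most parameter values,*

$$
\sqrt N(\widehat\theta_N-\theta)=\mathcal I_N^{-1}S_N+o_p(1),\qquad \mathcal I_N^{1/2}\sqrt N(\widehat\theta_N-\theta)\to_dN(0,I_k),
$$

*and MILE is efficient among all estimators.*

*Comments.* 1. The estimator in (b) is one Newton step from MILE, based on $k$ smooth invariant moment conditions; see (A.9). Part (b) assumes neither LAN nor the information equality.

2. Efficiency in (d) is local asymptotic minimaxity. Take $(\theta_N,t_N)\in\Omega_N$ with $\mathcal I_N\to\mathcal I$ nonsingular, and a bounded, continuous, symmetric and quasiconvex loss $L\ge0$. Every estimator $T_N$, invariant or not, satisfies

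$$
\lim_{R\to\infty}\liminf_N\sup_{|u|\le R,\ g\in\mathbf G_N}E_{\theta_N+u/\sqrt N,\,g}\,L\big(\sqrt N(T_N-\theta_N)-u\big)\ge EL\big(N(0,\mathcal I^{-1})\big).
$$

The risk of MILE converges to the right side for each $u$.

**6. Examples.**

6.1. *A signal of unknown strength.* Let $\mu_N(\theta)=\theta a_N$ with $|a_N|=1$, and let $\Theta=[\theta_-,\theta_+]$. For $Z\sim N(0,I_n)$, define

$$
\omega=\limsup_NN^{-1/2}E\max_{g\in\mathbf G_N}Z'ga_N .
$$

PROPOSITION 6.1. *If $\theta_->\omega\sqrt{t_+}$, then Theorem 5.1 applies along every subsequence that has a curvature, and $J\ge(1-\omega\sqrt t/\theta)^2/t$ almost everywhere.*

This covers every finite group of order at most $e^{cN}$, for which $\omega\le\sqrt{2c}$. An example is pairwise data on an arbitrary graph with $N$ individuals, where the mean on edge $(i,j)$ is proportional to $\theta g_ig_j$ and the signs $g_i$ are unknown. It also covers $O(N)$ acting on a rank-one tensor $a_N=e_1^{\otimes d}$, for which the Sudakov–Fernique inequality gives $\omega\le\sqrt d$. No evaluation of the invariant likelihood is needed.

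6.2. *A model in which MILE is not asymptotically normal.* Let $\mu_N(\theta)=(\theta,\cos\theta,\sin\theta)'$. Let $\mathbf G_N$ rotate the last two coordinates by multiples of $2\pi/\lfloor\sqrt N\rfloor$.

PROPOSITION 6.2. *Conditions* (i) *and* (ii) *of Theorem 5.1 hold with $J=1/t$. At every interior $\theta$:*

(a) *for all sufficiently small $t$, $\sqrt N(\widehat\theta_N-\theta)$ has a limit law that is not normal, and*

(b) *if $\sqrt N(T_N-\theta)\to_dN(u,W)$ under $\theta+u/\sqrt N$ for every $u$, uniformly in $g$, then $W\ge J^{-1}$.*

Part (a) shows that Theorem 5.1(d) needs its additional hypothesis. Part (b) shows that the variance in Theorem 5.1(b) cannot in general be improved by a regular, asymptotically normal estimator.

**7. Conclusion.** In normal location models, and for most parameter values, the asymptotic theory of invariant likelihoods requires neither factorization nor an explicit density. Identification and nonsingular curvature give root-$N$ consistency of MILE and an asymptotically normal estimator for every compact group. MILE can still be nonnormal, but only if the expected log-likelihood fails to have its quadratic expansion at the scale $N^{-1/2}$.

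The results have three limitations. The covariance is known, so the dynamic panel model of [15] is not covered. The exceptional parameter values are not located. Finally, the statistics behind $\widetilde\theta_N$ are defined by a variational problem, and we make no claim about the cost of solving it.

## APPENDIX OF PROOFS

**Proofs of results stated in Section 3.** Fix $u$ and omit it, together with the subscript $N$. Noise variances range over $[t_-/2,t_+]$. Let $X_t=\mu(\theta)+N^{-1/2}W_t$, where $W$ is standard Brownian motion, and let $P_sf(x)=Ef(x+N^{-1/2}W_s)$. The operator $P_s$ preserves $\mathcal S(K,\lambda)$. We write $\nu f$ for the mean of $f$ under a law $\nu$.

Let $\gamma=N(x_0,(\tau/N)I)$, in any dimension. For a $C^1$ function $U$ with bounded gradient, the *tilt of $\gamma$ by $U$* is the law $\gamma^U\propto e^{NU}\gamma$. The quadratic Wasserstein distance is $\mathcal W_2$.

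LEMMA A.1. *Suppose that $|\nabla U|\le\alpha$, that $\nabla U$ is $\beta$-Lipschitz, and that $\tau\beta\le1/2$.*

(a) *There are random vectors $Y\sim\gamma$, $Y^U\sim\gamma^U$ and $\xi$ such that*

$$
|Y^U-Y|\le\tau\alpha,\qquad|Y^U-Y-\xi|\le\tau^2\alpha\beta,\qquad E\,\nabla f(Y)'\xi=N\operatorname{Cov}_\gamma(f,U)
$$

*for every $C^1$ function $f$ with bounded gradient.*

(b) *Under $\gamma^U$, every $1$-Lipschitz function is sub-Gaussian with variance factor $2\tau/N$. For every $C^1$ function $U_1$ with bounded gradient,*

$$
\mathcal W_2(\gamma^U,\gamma^{U_1})\le2\tau\|\nabla U-\nabla U_1\|_{L^2(\gamma^{U_1})}.
$$

(c) *If the space is split orthogonally into blocks $(y,z)$, then the gradients of $N^{-1}\ln E_ze^{NU(y,z)}$ and $E_zU(y,z)$ differ by at most $\tau\alpha\beta$.*

PROOF. Let $(Y_s)_{s\in\mathbb R}$ be the stationary solution of $dY_s=-(Y_s-x_0)\,ds+\sqrt{2\tau/N}\,dW_s$. The equation

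$$
\Delta_s=\tau\int_{-\infty}^se^{r-s}\nabla U(Y_r+\Delta_r)\,dr
$$

is a contraction in the supremum norm. Its solution is adapted, jointly stationary with $Y$, and bounded by $\tau\alpha$. The process $Y+\Delta$ solves the Langevin equation with additional drift $\tau\nabla U$, whose unique stationary law is $\gamma^U$. Take $Y=Y_0$, $Y^U=Y_0+\Delta_0$ and $\xi=\tau\int_{-\infty}^0e^r\nabla U(Y_r)\,dr$. The two bounds in (a) follow. The identity is the Gaussian covariance formula

$$
N\operatorname{Cov}_\gamma(f,U)=\tau\int_{-\infty}^0e^rE\,\nabla f(Y_0)'\nabla U(Y_r)\,dr. \tag{A.1}
$$

The potential of $\gamma^U$ is $\rho$-strongly convex with $\rho=N/(2\tau)$. Under such a law, $1$-Lipschitz functions have variance factor $1/\rho$. Its squared $\mathcal W_2$ distance from any other law is at most $\rho^{-2}$ times the relative Fisher information of that law [2, 17]. This proves (b).

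In (c), the first gradient is the mean of $\nabla_yU$ under the tilted law of $z$. Apply the first bound in (a). □

Let $f\in\mathcal S(K,\lambda)$ with $K,\lambda\ge1$, and let $|a|\lambda t\le1/2$. By Lemma A.1(a), the mean of $f$ under the tilt by $af$ is $m_f+av_f+O(a^2K^2\lambda)$. Integration in $a$ gives

$$
N^{-1}\ln Ee^{Naf}=am_f+\tfrac12a^2v_f+O(|a|^3K^2\lambda). \tag{A.2}
$$

Consequently, with $\gamma$ the law of $X_t$,

$$
N^{-1}\operatorname{KL}(\gamma^{af}\|\gamma)=\tfrac12a^2v_f+O(|a|^3K^2\lambda). \tag{A.3}
$$

We also need three elementary properties.

(P1) The functions $\partial_um_f$, $v_f$, $j_f$ and $V(K,\lambda)$ are $C_0K\lambda$-Lipschitz in $\theta$. This follows from $\partial_um_f=E\nabla f(X)'\partial_u\mu$ and (A.1).

(P2) We have $j_{P_sf}(\theta,t-s)\ge j_f(\theta,t)$, because conditioning preserves the mean and reduces the variance. Hence $V$ is nonincreasing in $t$.

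(P3) We have $V(K+1,\lambda)\le V(K,\lambda)+C_0/K$, because $j_{af}\ge aj_f$ for $a=K/(K+1)$.

LEMMA A.2 (Lasry and Lions [13]). *Let $\phi$ be invariant and $L$-Lipschitz. For $s>0$, define*

$$
\mathcal L_s\phi(x)=\sup_y\inf_z\Big\{\phi(x+y+z)+\frac{|z|^2}{4s}-\frac{|y|^2}{2s}\Big\}.
$$

*Then $\mathcal L_s\phi\in\mathcal S(L,1/s)$, $|\mathcal L_s\phi-\phi|\le sL^2$, and*

$$
\mathcal L_s\phi(x+e)-\mathcal L_s\phi(x)\le\sup_{|z-x|\le6Ls}\{\phi(z+e)-\phi(z)\}. \tag{A.4}
$$

PROOF. The extrema may be restricted to $|y|\le2Ls$ and $|z|\le4Ls$, which gives (A.4). The regularity and approximation bounds are those of [13] for bounded functions. They extend by truncation, since the operator is local. The operator commutes with orthogonal maps, so it preserves invariance. □

Let $d(\nu,\nu_1)$ be the supremum of $|\nu\phi-\nu_1\phi|$ over invariant $1$-Lipschitz functions $\phi$. Let $\operatorname{KL}_{\mathbf G}$ be the divergence on the invariant $\sigma$-field. The next lemma adapts the reverse transport and shifted divergence inequalities of [4] and [1].

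LEMMA A.3. *Suppose that $1$-Lipschitz functions are sub-Gaussian with variance factor $C_0/N$ under $\nu$ and $\nu_1$. For every law $\nu_0$ and every $\delta>0$,*

$$
N^{-1}\operatorname{KL}_{\mathbf G}(\nu P_\delta\|\nu_0P_\delta)\le N^{-1}\operatorname{KL}(\nu_1\|\nu_0)+\{d(\nu,\nu_1)^2+C_0/N\}/\delta .
$$

PROOF. Let $F$ be bounded and invariant, and put $\phi=\ln P_\delta e^F$. The entropy inequality for two normal laws gives

$$
P_\delta F(x)\le\phi(y)+N|x-y|^2/(2\delta).
$$

For $0<p<1$, let $q_p$ be the $p$-quantile of $\phi$ under $\nu_1$, and let $h_p$ be the distance to the set $\{\phi\le q_p\}$. Then $P_\delta F\le q_p+Nh_p^2/(2\delta)$.

The function $h_p$ is invariant and $1$-Lipschitz, and it vanishes with $\nu_1$-probability at least $p$. Hence $(\nu_1h_p)^2\le C_0\ln(1/p)/N$, and so

$$
\nu h_p^2\le2d(\nu,\nu_1)^2+C_0\{1+\ln(1/p)\}/N.
$$

Integrating over $p$ yields $\nu P_\delta F\le\nu_1\phi+\{Nd(\nu,\nu_1)^2+C_0\}/\delta$. Moreover, $\nu_1\phi\le\operatorname{KL}(\nu_1\|\nu_0)+\ln\nu_0P_\delta e^F$. Take the supremum over $F$ in the Donsker–Varadhan formula. □

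LEMMA A.4. *Let $t_1=t_2-1/K$, $f\in\mathcal S(K,\lambda)$ and $T=P_{1/K}f$. Let $\nu_{\theta,a}$ be the tilt by $aT$ of the law of $X_{t_1}$ under $\theta$. If $b\lambda\le1/C_K$, there are Markov kernels $\Gamma_a$, $|a|\le b$, that do not depend on $\theta$, preserve invariance, and have the following properties.*

(a) *For every $\theta$, every $|a_1|\le b$ and every $1$-Lipschitz $\phi$,*

$$
|\nu_{\theta,a+a_1}P_{1/K}\phi-\nu_{\theta,a_1}\Gamma_a\phi|\le C_0K^{-6}b+C_K\lambda b^2 .
$$

(b) *If $\phi\in\mathcal S(1,1/s)$ and $F=\Gamma_a\phi$, there is $\widetilde F\in\mathcal S(2,K^2/s)$ such that, for all $x$ and $e$,*

$$
|F(x+e)-F(x)-\nabla\widetilde F(x)'e|\le|e|^2/(2s)+(24K^{-2}+C_Kb\lambda)|e|.
$$

PROOF. Consider the sequences $(\rho^m)_{m\ge0}$ with $\max\{0,1-1/(Kt_+)\}<\rho<1$. They span a dense subspace of the space of null sequences. Indeed, a summable sequence that annihilates them defines a power series vanishing on an interval, and is therefore zero. Approximating $(1,0,0,\ldots)$ and rescaling, we find finitely many $c_j$ and $\rho_j$, depending only on $K$ and $t_+$, with

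$$
\sum_jc_j=1,\qquad\sup_{m\ge1}\Big|\sum_jc_j\rho_j^m\Big|\le K^{-7}.
$$

Put $s_j=\rho_jt_2\in(t_1,t_2)$ and

$$
R=\sum_jc_j\,(P_{t_2-s_j}f)(X_{s_j}).
$$

Then $E[R\mid X_{t_1}]=T(X_{t_1})$. Next, let $\bar R(y)=E_\theta[R\mid X_{t_2}=y]$. Two conditionally independent copies of $X_{t_2}$ given $X_{s_j}$ have correlation $\rho_j$. Thus $\bar R$ is obtained by multiplying the $m$th Hermite component of $f$ by $\sum_jc_j\rho_j^m$. It follows that

$$
E_\theta|\nabla\bar R(X_{t_2})|^2\le K^{-14}E_\theta|\nabla f(X_{t_2})|^2\le K^{-12}. \tag{A.5}
$$

Write $x=X_{t_1}$. Let $z$ collect the subsequent increments between the times $t_1$, $s_j$ and $t_2$, each rescaled to have covariance $I_n/N$. As a function of $(x,z)$, $R$ has a gradient that is bounded by $C_K$ and $C_K\lambda$-Lipschitz. The same bounds hold for $\bar R$. Define

$$
\Gamma_a\phi(x)=\frac{E[\phi(X_{t_2})e^{-NaR}\mid x]}{E[e^{-NaR}\mid x]} .
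$$

This kernel does not involve $\theta$. It preserves invariance because $R(gx,gz)=R(x,z)$.

For part (a), draw $x$ from $\nu_{\theta,a_1}$ and then $z$ from its tilted conditional law. The joint law is the tilt of the normal law of $(x,z)$ by

$$
U_1=a_1T-aR-N^{-1}\ln E[e^{-NaR}\mid x].
$$

Put $U_2=(a+a_1)T-aR$ and $U_3=(a+a_1)T$. Under the tilt by $U_3$, the law of $X_{t_2}$ is $\nu_{\theta,a+a_1}P_{1/K}$. We compare the three tilts by Lemma A.1, after rescaling $x$ by $\sqrt{t_1}$.

By Lemma A.1(c), $|\nabla U_1-\nabla U_2|\le C_K\lambda b^2$. By Lemma A.1(b), the tilts by $U_1$ and $U_2$ are within $C_K\lambda b^2$ in $\mathcal W_2$.

Now split the normal vector into $X_{t_2}$ and an independent remainder. For $i=2,3$, Lemma A.1(c) and (b) show that the law of $X_{t_2}$ under the tilt by $U_i$ is within $C_K\lambda b^2$ of the tilt of its normal law by $E[U_i\mid X_{t_2}]$. These two conditional expectations differ by $a\bar R$. By (A.5) and the first bound in Lemma A.1(a), the $L^2$ norm of $\nabla\bar R$ under either of the corresponding tilts is at most $K^{-6}+C_K\lambda b$. A final application of Lemma A.1(b) proves part (a).

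For part (b), Lemma A.1(b) shows that the tilted laws of $z$ given $x$ and given $x+e$ are within $C_Kb\lambda|e|$ in $\mathcal W_2$. Put $\psi=\Gamma_a(\nabla\phi)$. When $b\lambda$ is small, it follows that $F$ is $2$-Lipschitz, that $\psi$ is $(2/s)$-Lipschitz, and that

$$
|F(x+e)-F(x)-\psi(x)'e|\le|e|^2/(2s)+C_Kb\lambda|e| .
$$

Take $\widetilde F=\mathcal L_{s/K^2}F$. Letting $e\to0$ in (A.4) gives $|\nabla\widetilde F-\psi|\le24K^{-2}+C_Kb\lambda$. □

PROOF OF THEOREM 3.1. Both $H$ and $V$ lie in $[0,C_0]$. We may therefore assume that $b\lambda\le1/C_K$ and, in part (b), that $K$ is large.

For part (a), apply the Donsker–Varadhan formula to $-Nbf$ and use (A.2):

$$
D_N(\theta,\theta+bu)\ge b\{m_f(\theta+bu)-m_f(\theta)\}-\tfrac12b^2v_f(\theta+bu)-C_K\lambda b^3 .
$$

By (P1), the right side is at least $b^2j_f/2-C_K\lambda b^3$.

For part (b), fix $(\theta,t)$, and put $t_2=t-K^{-1/2}$ and $t_1=t_2-1/K$. Let $f$ attain $V(\theta,t_2;K,\lambda)$. Since $a=1$ maximizes $j_{af}$ over $[0,1]$, we have $\partial_um_f\ge v_f$. Therefore

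$$
v_f(\theta,t_2)\le V(\theta,t_2;K,\lambda).
$$

In the notation of Lemma A.4, set

$$
\nu=\nu_{\theta,0}P_{1/K},\qquad\nu_1=\nu_{\theta+bu,-b}P_{1/K},\qquad\nu_0=\nu_{\theta+bu,0}P_{1/K}.
$$

Apply Lemma A.3 with $\delta=K^{-1/2}$. To bound $\operatorname{KL}(\nu_1\|\nu_0)$, use data processing, (A.3), the inequality $v_T(\cdot,t_1)\le v_f(\cdot,t_2)$, and (P1). The result is

$$
H(\theta,t)\le V(\theta,t_2;K,\lambda)+C_Kb\lambda+2\sqrt K\Big\{\frac{d(\nu,\nu_1)^2}{b^2}+\frac{C_0}{Nb^2}\Big\}. \tag{A.6}
$$

It remains to bound $d(\nu,\nu_1)$. Put $s=b/K^2$. By Lemma A.2, we may restrict attention to $\phi\in\mathcal S(1,1/s)$ at a cost of $2s$.

Let $M=K^5$, $\ell=b/M$, $\theta_i=\theta+i\ell u$ and $F_i=\Gamma_{-i\ell}\phi$. Telescope the sequence $\nu_{\theta_i,-i\ell}P_{1/K}\phi$, and apply Lemma A.4(a) to both terms of each difference. This gives

$$
\Big|\nu_1\phi-\nu\phi-\sum_{i=0}^{M-1}(\nu_{\theta_{i+1},-\ell}F_i-\nu_{\theta_i,0}F_i)\Big|\le C_0b/K+C_K\lambda b^2 .
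$$

The law $\nu_{\theta_{i+1},-\ell}$ is the tilt of the normal law $\nu_{\theta_i,0}$ by

$$
U(x)=\{\mu(\theta_{i+1})-\mu(\theta_i)\}'x/t_1-\ell T(x).
$$

Lemma A.1(a) applies with $\alpha=C_0K\ell$ and $\beta=\ell\lambda$. Note that $\alpha/s=C_0K^{-2}$. Combining that lemma with Lemma A.4(b), we obtain

$$
|\nu_{\theta_{i+1},-\ell}F_i-\nu_{\theta_i,0}F_i-\ell r_i|\le\ell(C_0/K+C_Kb\lambda),
$$

where $r_i=\partial_um_{\widetilde F_i}-N\operatorname{Cov}(\widetilde F_i,T)$, evaluated at $(\theta_i,t_1)$.

For $|a|\le1/2$, the function $T+a\widetilde F_i$ belongs to $\mathcal S(K+1,2K^4/b)$. Hence

$$
2ar_i-a^2v_{\widetilde F_i}\le G_i:=V(\theta_i,t_1;K+1,2K^4/b)-j_T(\theta_i,t_1).
$$

The number $G_i$ does not depend on $\phi$. By (P1)–(P3),

$$
0\le G_i\le V(\theta_i,t_1;K,2K^4/b)-V(\theta_i,t_2;K,\lambda)+C_0/K+C_Kb\lambda. \tag{A.7}
$$

In particular, $G_i\le C_0$. Since $v_{\widetilde F_i}\le4t_1$, the choice $a=\pm\min(1/2,\sqrt{G_i})$ gives $r_i^2\le C_0G_i$; if $G_i=0$, let $a\to0$ instead. Collecting the bounds and taking the supremum over $\phi$,

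$$
d(\nu,\nu_1)^2/b^2\le C_0/K^2+C_Kb\lambda+\frac{C_0}M\sum_iG_i .
$$

We now integrate over $\Omega$. Translating $\theta$ to $\theta_i$ changes the integral of $V$ by at most $C_0b$. Translating $t_1$ to $t_2$ changes it by at most $C_0/K$. Thus (A.7) gives

$$
\int G_i\le\Pi_N+C_0/K+C_Kb\lambda.
$$

Similarly, replacing $t_2$ by $t$ in the first term on the right of (A.6) costs $C_0K^{-1/2}$. This proves the asserted bound for $\int(H-V)$. Part (a) bounds the negative part of $H-V$, and part (b) follows. □

PROOF OF COROLLARY 3.1. Apply Theorem 3.1(b) with $\lambda=c/b$ for $b\le c$, and use $V(K,c/b)\le V(K,c/b_-)$. The remaining values of $b$ have $db/b$-measure at most $\ln(1/c)$. With respect to $db/b$, the integral of $1/(Nb^2)$ is at most $1/2$. The integral of $\Pi_N$ is at most $C_0\ln(2K^4/c)$, because $V$ is bounded and monotone in $\lambda$. □

**Proofs of results stated in Section 4.** For $\theta'=\theta+u/\sqrt N$ and any statistic $Y$, the Cauchy–Schwarz inequality in the normal model gives

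$$
E_\theta|Y|\le e^{B^2|u|^2/(2t)}(E_{\theta'}|Y|^2)^{1/2}. \tag{A.8}
$$

Since $\nabla\Lambda_N(u)=S_N(\theta')$, each moment of $\nabla\Lambda_N(u)$ and of $\Lambda_N(u)$ under $\theta$ is bounded, uniformly in $N$ and in bounded $u$. By Morrey's inequality, $\Lambda_N$ is stochastically equicontinuous on compact sets.

PROOF OF THEOREM 4.1. Condition (a) implies (b) by uniform integrability.

If (b) holds, then $H_N(L/\sqrt N,e_i)-e_i'\mathcal I_Ne_i\to0$ in measure for every $L>0$. Apply bounded convergence on $1\le L\le L_0$, and let $L_0$ increase slowly with $N$. This gives (c).

Assume (c), and apply Corollary 3.1, noting that $c/b_-\le c\sqrt N$. Let $N\to\infty$, then $c\to0$, and then $K\to\infty$. A diagonal argument gives $K_N,\lambda_N\ge1$ with

$$
K_N^2\lambda_N/\sqrt N\to0,\qquad\int\Big\{\operatorname{tr}\mathcal I_N-\sum_iV_N(e_i;K_N,\lambda_N)\Big\}\to0 .
$$

At each $(\theta,t)$, let $f=(f_1,\ldots,f_k)'$ collect the maximizers, and put $\Delta(\theta')=\sqrt N\{f(X)-m_f(\theta')\}$. For $\theta'=\theta+u/\sqrt N$, (3.1) and (P1) give

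$$
\int E_{\theta'}|S_N(\theta')-\Delta(\theta')|^2=\int\Big\{\operatorname{tr}\mathcal I_N(\theta')-\sum_iV_N(e_i;K_N,\lambda_N)\Big\}+o(1).
$$

This tends to zero uniformly in bounded $u$, because translation changes the integral of $\operatorname{tr}\mathcal I_N$ by $O(N^{-1/2})$.

The case $u=0$ shows that $A=\partial m_f/\partial\theta'=\operatorname{Cov}(\Delta(\theta),S_N)$ and $\operatorname{Var}\Delta(\theta)$ both equal $\mathcal I_N+o(1)$ in $L^1(\Omega)$. By (P1), $\Delta(\theta')=\Delta(\theta)-Au+o(1)$. Hence, by (A.8),

$$
\int E_\theta|S_N(\theta+u/\sqrt N)-S_N(\theta)+\mathcal I_Nu|\to0
$$

uniformly in bounded $u$. Integration along the segment from $0$ to $u$ gives the expansion in (a).

Finally, (A.2) gives $\ln E_\theta e^{u'\Delta(\theta)}=\frac12u'\{\operatorname{Var}\Delta(\theta)\}u+o(1)$ for every $u$. Thus $\Delta(\theta)$, and with it $S_N$, is asymptotically normal as asserted. □

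**Proofs of results stated in Section 5.**

PROOF OF PROPOSITION 5.1. For fixed $(K,\lambda)$, the functions $V_N$ are bounded and equi-Lipschitz in $(\theta,u)$ on bounded sets, and they are monotone in $t$. Helly's theorem and diagonalization give a subsequence along which they converge pointwise for all integers $K$ and $\lambda$. Let $V^*(u)$ be the supremum of the limits over $(K,\lambda)$. In Theorem 3.1(b), let $N\to\infty$, $b\to0$, $\lambda\to\infty$ and $K\to\infty$, in this order. We obtain the limit in Definition 5.1 with $V^*(u)$ in place of $u'Ju$.

The function $V^*$ is nonnegative, locally bounded and homogeneous of degree two. The identity

$$
j_{f+h}(u+w)+j_{f-h}(u-w)=2j_f(u)+2j_h(w)
$$

gives $V^*(u+w)+V^*(u-w)\ge2V^*(u)+2V^*(w)$. Applying this to the pair $(u+w,u-w)$ gives the reverse inequality. Hence $V^*$ is a quadratic form.

If $D_N\to D$, then $H_N(b,u)$ converges along the whole sequence, except possibly on a boundary layer of measure $O(b)$. The curvature of the subsequence is then a curvature of the whole sequence. □

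PROOF OF THEOREM 5.1. We first construct the moment conditions. Fix $\eta>0$. In Corollary 3.1, choose $K$, $c$, $b_+$ and $b_-$ in this order, and use Definition 5.1. This gives $K,\lambda\ge1$, independent of $N$, with

$$
\limsup_N\int\{e_i'Je_i-V_N(e_i;K,\lambda)\}\le\eta,\qquad i=1,\ldots,k.
$$

Conversely, Theorem 3.1(a) gives $\int\{V_N(u;K_1,\lambda_1)-u'Ju\}_+\to0$ for all fixed $(u,K_1,\lambda_1)$.

Partition $\Theta$ into cubes with sides of order $N^{-1/4}$. For each cube and each $t$, let $f_i$ attain $V_N(e_i;K,\lambda)$ at the center. At each $\theta$, take the vector $f$ of its cube, and put $A=\partial m_f/\partial\theta'$ and $\Sigma=N\operatorname{Var}f$. By (P1), $j_{f_i}(e_i)=V_N(e_i;K,\lambda)+o(1)$ uniformly. Since $|\partial_um_{f_i}|\le C_0\sqrt{v_{f_i}}$, it follows that $A$ and $\Sigma$ are bounded by $C_0$ for large $N$.

Consider the quadratic form

$$
q(u,w)=u'Ju-2w'Au+w'\Sigma w=u'Ju-j_{w'f}(u).
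$$

Its negative part tends to zero in measure for each $(u,w)$, and hence uniformly on the unit sphere. Also, $\limsup_N\int q(e_i,e_i)\le\eta$. Every positive semidefinite matrix $\mathsf M$ satisfies $|\mathsf Mx|^2\le\|\mathsf M\|\,x'\mathsf Mx$. Applying this with $x=(e_i',e_i')'$ gives

$$
\limsup_N\int\{\|A-J\|^2+\|\Sigma-J\|^2\}\le C_0\eta .
$$

For part (a), take $\eta$ small and remove a subset of $\Omega$, depending on $N$, of arbitrarily small measure. On the remainder, $A^{-1}$ is bounded and $t\le t_+-\delta$ for some $\delta>0$. Let $d_N(\theta,\theta')$ be the distance $d$ between the laws of $X_t$ under $\theta$ and $\theta'$. By (P1) and the bound on $A^{-1}$, we have $d_N(\theta,\theta')\ge c|\theta-\theta'|$ on a neighborhood of $\theta$ of fixed radius.

Lemma A.3 with $\nu_1=\nu_0$, together with condition (ii), shows that $\liminf_Nd_N(\theta,\theta')>0$ at variance $t_+-\delta$ whenever $\theta\ne\theta'$. The function $d_N$ is $B$-Lipschitz in each argument and nonincreasing in $t$. By compactness, after reducing $c$, we have for large $N$

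$$
d_N(\theta,\theta')\ge c|\theta-\theta'|\qquad\text{for all }\theta'\in\Theta .
$$

We now use the method of Ibragimov and Has'minskii [12]. Cover $\sqrt N(\Theta-\theta)$ by unit lattice cubes $\mathcal C$, and choose a point $u_{\mathcal C}$ of that set in each cube. The last display and Gaussian concentration give invariant events $E_{\mathcal C}$ such that

$$
P_\theta(E_{\mathcal C}^c)+\sup_{u\in\mathcal C}P_{\theta+u/\sqrt N}(E_{\mathcal C})\le Ce^{-c_1|u_{\mathcal C}|^2}.
$$

Apply Sobolev's inequality with exponent $p>k$ to $e^{\Lambda_N/p}$, and then change measure:

$$
E_\theta\Big[1_{E_{\mathcal C}}\sup_{\mathcal C}e^{\Lambda_N}\Big]\le C\int_{\mathcal C}E_{\theta+u/\sqrt N}\big[1_{E_{\mathcal C}}\{1+|S_N(\theta+u/\sqrt N)|^p\}\big]\,du\le Ce^{-c_1|u_{\mathcal C}|^2/2}.
$$

If $\sqrt N(\widehat\theta_N-\theta)\in\mathcal C$, then $\sup_{\mathcal C}e^{\Lambda_N}\ge1$. Summing over the cubes gives $P_\theta(\sqrt N|\widehat\theta_N-\theta|>x)\le Ce^{-c_2x^2}$ outside the removed set. This proves part (a).

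For part (b), take the vector $f$ of the cube of side of order $N^{-1/4}$ that contains $\widehat\theta_N$. Define

$$
\widetilde\theta_N=\widehat\theta_N+A(\widehat\theta_N)^{-1}\{f(X)-m_f(\widehat\theta_N)\}, \tag{A.9}
$$

with $\widetilde\theta_N=\widehat\theta_N$ if the matrix is singular. By part (a), for most parameter values this cube contains $\theta$ with probability tending to one. Where $A^{-1}$ is bounded, (P1) gives

$$
\sqrt N(\widetilde\theta_N-\theta)=A^{-1}\sqrt N\{f(X)-m_f(\theta)\}+o_p(1).
$$

By (A.2), this is asymptotically normal with variance $A^{-1}\Sigma(A')^{-1}$. Let $\eta$ decrease to zero sufficiently slowly with $N$.

For part (c), (3.1) gives $u'\mathcal I_Nu\ge2u'Au-u'\Sigma u$, and letting $\eta\to0$ proves the first assertion. Under the trace condition, Definition 5.1 gives condition (c) of Theorem 4.1, with $b_-=b_+^2$ and $b_+\to0$ sufficiently slowly.

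For part (d), remove a set of arbitrarily small measure, outside which $\mathcal I_N^{-1}$ is bounded, $\theta$ is bounded away from the boundary, and the tail bound of part (a) holds. Stochastic equicontinuity makes the LAN expansion uniform on compact sets. The maximizer of $\Lambda_N$ is therefore $\mathcal I_N^{-1}S_N+o_p(1)$.

For any estimator, the supremum of the risk over $g$ is at least its Haar average. That average is the risk when $X$ has density $p_N$. These densities form a LAN family, so the Hájek–Le Cam minimax theorem ([18], Theorem 3.11.5) gives the bound in Comment 2. By Le Cam's third lemma, MILE attains it. □

**Proofs of results stated in Section 6.**

PROOF OF PROPOSITION 6.1. The function $h(x)=\max_gx'ga_N$ is invariant, convex and $1$-Lipschitz. Its mean $m(\theta)$ is convex, with $m(\theta)\ge\theta$ and $m(0)\le\omega\sqrt t+o(1)$. For $\theta'>\theta$, convexity gives

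$$
m(\theta')-m(\theta)\ge(\theta'-\theta)\{1-\omega\sqrt t/\theta-o(1)\}.
$$

By Gaussian concentration and the Donsker–Varadhan formula, both $D_N(\theta,\theta')$ and $D_N(\theta',\theta)$ are at least $\{m(\theta')-m(\theta)\}^2/(2t)$. This gives identification and the bound on $J$. □

PROOF OF PROPOSITION 6.2. The first coordinate is invariant and independent of the other two. The means of the other two can be aligned by the group to within $O(N^{-1/2})$. Hence

$$
ND_N(\theta,\theta')=N(\theta-\theta')^2/(2t)+O(1), \tag{A.10}
$$

uniformly in $\theta$ and $\theta'$. This gives conditions (i) and (ii), with $J=1/t$.

For part (a), let $(r,\alpha)$ be the polar coordinates of $(X_2,X_3)$, and put $m=\lfloor\sqrt N\rfloor$. Then $r\to_p1$ and $\sqrt N(X_1-\theta,\alpha-\theta)\to_d(\xi_1,\xi_2)\sim N(0,tI_2)$, with angles taken modulo $2\pi$. Up to a factor free of $u$, the last two coordinates contribute

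$$
\sum_{j=1}^m\exp\big[Nr\{\cos(\alpha-\theta-u/\sqrt N-2\pi j/m)-1\}/t\big]
$$

to the likelihood at $\theta+u/\sqrt N$. For $1/2\le r\le2$, this sum is bounded above and away from zero, uniformly in $u$ and $N$. It converges in law, locally uniformly in $u$, to $w(\xi_2-u)$, where

$$
w(y)=\sum_{j\in\mathbb Z}e^{-(y-2\pi j)^2/(2t)}.
$$

Therefore $\sqrt N(\widehat\theta_N-\theta)$ converges in law to

$$
U=\arg\max_u\{-(\xi_1-u)^2/(2t)+\ln w(\xi_2-u)\}.
$$

Given $\xi_2$, the maximizer is unique for almost every $\xi_1$, because a convex conjugate is differentiable almost everywhere.

Since $\ln w$ is bounded, so is $U-\xi_1$. If $U$ were normal, a comparison of tails would force its variance to equal $t$. However, as $t\to0$,

$$
t\ln w(y)=-\operatorname{dist}(y,2\pi\mathbb Z)^2/2+O(t)
$$

uniformly in $y$, and the remainder is exponentially small for $|y|\le1$. Hence $U=(\xi_1+\xi_2)/2+o_p(\sqrt t)$, so that $U/\sqrt t\to_dN(0,1/2)$. Thus $U$ is not normal for any sufficiently small $t$.

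For part (b), average over $g$. Data processing, lower semicontinuity of the divergence and (A.10) give $u^2/(2W)\le u^2/(2t)+O(1)$. Letting $u\to\infty$ gives $W\ge t$. □

## REFERENCES

[1] Altschuler, J. M. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

[2] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

[3] Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam* 43–54. Springer, New York.

[4] Bobkov, S. G., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* **80** 669–696.

[5] Chamberlain, G. and Moreira, M. J. (2009). Decision theory applied to a linear panel data model. *Econometrica* **77** 107–133.

[6] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

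[7] Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* **25** 793–805.

[8] Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* **89** 1314–1328.

[9] Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.

[10] Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* **9** 137–165.

[11] Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* **20** 604–622.

[12] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

[13] Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* **55** 257–266.

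[14] Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

[15] Moreira, M. J. (2009). A maximum likelihood method for the incidental parameter problem. *Ann. Statist.* **37** 3660–3696.

[16] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

[17] Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173** 361–400.

[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[19] Zhang, X. (2026). An entropy-adjusted invariant likelihood for incidental parameters. arXiv:2611.31707.
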